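\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,bm,natbib,enumitem}
\usepackage[a4paper,textwidth=170mm,textheight=672pt,centering]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\setlist[enumerate]{label=\textnormal{(\alph*)},itemsep=2pt,topsep=3pt}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}

\title{\large\bfseries Rectification Selects Sparsest Factorizations:\\ Large-Resolution Variational Fits under Well-Conditioned Priors}
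\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nonnegative matrix factorization is often not unique, and a Gaussian process prior on its amplitudes offers a way to choose among solutions. For the rectified factor model of \citet{li2026}, near-optimal variational fits are known to approach the set of global Kullback--Leibler factorizations as the count resolution $G$ grows, with fixed data, smoothing width proportional to $1/G$, and optimized amplitude noise. We sharpen this limit. For every family of prior covariances, the optimal evidence lower bound falls short of its leading term by exact order $\log G$. When the covariances have bounded condition numbers, the shortfall is $\frac s2\log G+\frac z2\log\log G+C+o(1)$. Here $s$ is the fewest positive amplitudes in a global solution, $z$ counts the zeros in the components that such a solution needs, and $C$ is given by an explicit finite-dimensional problem. Under the same condition, fits with vanishing optimization gap accumulate only at sparsest global solutions. The Gaussian prior breaks ties among them and completes their zeros through a logarithmic barrier. The exact evidence then has the same $\log G$ term but no $\log\log G$ term, so the variational gap diverges whenever $z>0$.
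\end{abstract}
\noindent\textbf{Keywords:} Evidence lower bound; Gaussian process; marginal likelihood; nonnegative matrix factorization; sparsity; variational inference.

\section{Introduction}\label{sec:intro}
Long nonnegative response vectors can be predicted through a few shared patterns whose amplitudes depend on covariates. Many nonnegative matrix factorizations (NMFs) may reconstruct the training data equally well while giving different amplitudes to interpolate. Zero amplitudes add a second ambiguity. If an amplitude is the positive part of a Gaussian process (GP), a zero reveals only the sign of the latent value. Predictions at new covariate settings depend on how a fitting method resolves both ambiguities.

\citet{li2026} fits the factorization and a rectified GP together by maximizing an evidence lower bound (ELBO), indexed by a count resolution $G$. Theorem~1 of that paper shows that near-optimal fits approach the set of global solutions of Kullback--Leibler NMF (KL-NMF) as $G\to\infty$. Its Theorem~2 assumes convergence to positive component weights and a nonsingular covariance, and shows that the covariance maximizes the Gaussian likelihood of some latent completion of the amplitudes. These statements give no rate, and they leave open which factorization and which completion appear.

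We answer these questions in the same regime (Section~\ref{sec:model}). The answers involve two integers determined by the data and the number of components (Section~\ref{sec:sparse}). The first, $s$, is the smallest number of positive amplitudes in a global solution. The second, $z$, is the smallest number of zeros in the nonzero amplitude rows of a solution attaining $s$. Write $\cL_G^*$ for the optimal ELBO and $L_Y^*$ for the KL-NMF optimum. With no added assumption, we show that $\cL_G^*/G$ approaches $L_Y^*$ at the exact rate $(\log G)/G$ (Section~\ref{sec:rate}). If the prior covariances have bounded condition numbers, with their scale left free, our main result is
\begin{equation}\label{eq:main}
\cL_G^*=GL_Y^*-\frac s2\log\frac G{2\pi}-\frac z2\log\frac{\log G}{\pi e}+\Psi^*+o(1),
\end{equation}
where $\Psi^*$ is the maximum of an explicit penalized Gaussian log likelihood (Section~\ref{sec:completion}). The data need not admit an exact or identifiable factorization, and the number of components may be excessive.

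Under this conditioning assumption, the four terms of \eqref{eq:main} act as successive selection rules. Fits within $o(1)$ of the optimum first solve KL-NMF, then minimize the number of positive amplitudes, then minimize the number of components in use, and only then respond to the GP covariance. We also characterize all factorizations that can be reached with an optimization gap of a given multiple of $\log G$ (Section~\ref{sec:selection}). Finally, we show that the preference for sparsity belongs to the exact evidence as well, whereas the $\log\log G$ term comes entirely from the variational approximation (Section~\ref{sec:evidence}).

\paragraph{Related work.}
The closest results are the two theorems of \citet{li2026}, whose model and objective we use. A cost of $\frac12\log G$ per estimated coordinate is familiar from \citet{schwarz1978}. \citet{wipf2004} show that noiseless sparse Bayesian learning with a fixed dictionary has its global optimum at a sparsest representation. In topic models, integrating out weights that have a density leads instead to volume minimization \citep{jang2019,chen2021}, and marginal likelihood can prune components in Gamma--Poisson factorization \citep{filstroff2018}. For Bayesian NMF with prior densities on both factors, \citet{kohjima2017} obtain the logarithmic coefficient of the variational free energy, while \citet{hayashi2020} and \citet{hayashi2026} bound that of the exact free energy. Those analyses do not cover an amplitude distribution that develops an atom at zero. Variational learning with rectified Gaussian factors is developed by \citet{harva2007}.

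Our proof combines compactness, a lower bound, and a matching construction. This plan follows the $\Gamma$-convergence analysis of Gaussian approximations by \citet{lu2017}, which assumes smooth potentials with finitely many nondegenerate minimizers. Here the likelihood is flat along negative half-lines, the optimal factorizations may form a continuum, and the prior is fitted too. Successive selection by logarithmic and order-one ELBO terms also occurs in overfitted mixtures \citep{pham2026}.

\section{Model and motivation}\label{sec:model}
Fix a matrix $Y=(y_{tn})\in[0,\infty)^{T\times N}$ with positive total, a number of components $P\ge1$, a constant $\delta>0$, and a nonempty family $\cK$ of positive definite $PN\times PN$ matrices. All limits are taken as $G\to\infty$ with these objects fixed. Implied constants may depend on them and on the sequence of fits under discussion.

The model has a nonnegative $T\times P$ matrix $W$ with unit column sums and weights $\Lambda=\diag(\lambda_p)$ with $\lambda_p\ge0$ and $\sum_p\lambda_p=1$. We index amplitudes by $i=(p,n)$ and set $\lambda_i=\lambda_p$. The latent vector is $\bm f\sim N(0,K)$ with $K\in\cK$, and $\bm\zeta\mid\bm f\sim N(\bm f,\sigma_v^2\Id)$. During fitting, the rectified amplitude $(\zeta_i)_+$ is smoothed at width $\delta_G=\delta/G$:
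\begin{equation}\label{eq:smooth}
V_i=\zeta_i\ \text{ if }\zeta_i>\delta_G,\qquad V_i\sim\operatorname{Uniform}(0,\delta_G)\ \text{ independently otherwise}.
\end{equation}
Given $V$, the scaled responses $Gy_{tn}$ are independent Poisson variables with means $G(W\Lambda V)_{tn}$.

A \emph{fit} consists of $W$, $\Lambda$, $K\in\cK$, $\sigma_v^2\ge0$, a Gaussian law $q(\bm f)=N(\bm\mu,\Sigma)$ with $\Sigma\succ0$, and allocation probabilities $r_{tpn}$ that sum to one over $p$. Under $q$, the variable $\zeta_i$ has mean $\mu_i$ and variance $\sigma_i^2=\Sigma_{ii}+\sigma_v^2$. Collect the arithmetic and geometric means
\[
m_i=\E_qV_i,\qquad g_i=\exp(\E_q\log V_i)
\]
in $P\times N$ matrices $m$ and $g$. The ELBO of \citet[Proposition~2]{li2026}, without data-only constants, is
\begin{equation}\label{eq:elbo}
\cL_G=G\sum_{t,p,n}y_{tn}r_{tpn}\log\frac{w_{tp}\lambda_pg_{pn}}{r_{tpn}}-G\sum_i\lambda_im_i-\KL\{q\Vert N(0,K)\}.
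\end{equation}
A logarithm with zero coefficient contributes zero, and the formula does not require $GY$ to be integer. Let $\cL_G^*$ be the supremum over fits. For a sequence of fits, $\Delta_G=\cL_G^*-\cL_G$ is the \emph{optimization gap} and $U_G=\Lambda_Gm_G$ is the fitted right factor.

The KL-NMF objective \citep{lee2001,cemgil2009} is
\[
L_Y(W,U)=\sum_{t,n}\{y_{tn}\log(WU)_{tn}-(WU)_{tn}\},\qquad U\in[0,\infty)^{P\times N}.
\]
It is continuous into $[-\infty,\infty)$, concave in $U$, and at most $(\sum y_{tn})\log(\sum u_i)-\sum u_i$. Its superlevel sets are therefore compact. Let $L_Y^*$ be its maximum and $\cM$ the set of maximizers, which we call global solutions. Theorem~1 of \citet{li2026} states that $\Delta_G=o(G)$ implies $\cL_G/G\to L_Y^*$ and $L_Y(W_G,U_G)\to L_Y^*$.

To see what this limit omits, apply Jensen's inequality to the sum over $p$ in \eqref{eq:elbo}. This gives
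\begin{gather}
D_G:=GL_Y^*-\cL_G\ \ge\ R_G+\sum_iJ_i+\KL\{q\Vert N(0,K)\},\label{eq:split}\\
R_G=G\{L_Y^*-L_Y(W,\Lambda g)\}\ge0,\qquad J_i=G\lambda_i(m_i-g_i)\ge0,\nonumber
\end{gather}
with equality at the usual allocations $r_{tpn}\propto w_{tp}\lambda_pg_{pn}$. The term $J_i$ penalizes uncertainty in an amplitude, while the divergence penalizes certainty. Their balance suggests the form of \eqref{eq:main}. A positive amplitude needs variance of order $1/G$, at an entropy cost of $\frac12\log G$. A zero amplitude needs its latent mean about $\sqrt{2\log G}$ standard deviations below zero, at the much smaller cost $\frac12\log\log G$. The proofs must show that vanishing weights, small amplitudes, and an extreme prior scale cannot reduce these costs.

\section{Sparsest solutions of KL-NMF}\label{sec:sparse}
Let $\|U\|_0$ count the positive entries of $U$, and let $N_0$ be the number of distinct rays spanned by the nonzero columns of $Y$. Define
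\begin{equation}\label{eq:sz}
s=\min_{(W,U)\in\cM}\|U\|_0,\qquad k=\min(P,N_0),\qquad z=kN-s.
\end{equation}
A global solution is \emph{sparsest} if $\|U\|_0=s$. Since $Y\ne0$, we have $s\ge1$.

\begin{proposition}[Components and zeros]\label{prop:rows}
The right factor of every sparsest solution has at least $k$ nonzero rows, and some sparsest solution has exactly $k$. Hence $z\ge0$. If $k\ge2$, then $z\ge k$.
\end{proposition}

When $Y$ has at least $P$ pairwise nonproportional nonzero columns, a sparsest solution uses every component and $z=PN-s$. Zeros are unavoidable as soon as $P\ge2$ and $Y$ has rank at least two. The proof is in Supplement~\ref{sup:rows}.

\section{Large-resolution limits}\label{sec:limits}
\subsection{A sharp rate for every covariance family}\label{sec:rate}
The first result uses only the assumptions of \citet[Theorem~1]{li2026} and contains its conclusions.

\begin{theorem}[Exact order of convergence]\label{thm:rate}
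For every nonempty family $\cK$ of positive definite covariances,
\begin{equation}\label{eq:rate}
\frac12\log G-O(1)\ \le\ GL_Y^*-\cL_G^*\ \le\ \frac s2\log G+\frac z2\log\log G+O(1).
\end{equation}
Every sequence of fits satisfies $0\le L_Y^*-L_Y(W_G,U_G)\le\{\Delta_G+O(\log G)\}/G$.
\end{theorem}

Neither side of \eqref{eq:rate} can be improved in this generality. Theorem~\ref{thm:main} shows that the upper bound is attained. For the lower bound, take $P=1$ and two equal columns of total $u$, observed at distinct covariate settings, so that $s=2$. Choose $W$ as the normalized column, $\bm\mu=(u,u)^\top$, $\Sigma=(u/G)\Id$, and $\sigma_v^2=0$. A squared exponential kernel with unrestricted variance and length scales can produce $K=\Sigma+\bm\mu\bm\mu^\top$. The divergence is then $\frac12\log(1+2Gu)$, and the other terms in \eqref{eq:split} are bounded by Lemma~\ref{lem:scalar}(c).

Identifying the coefficient thus requires a condition on the covariances. Let $\kappa(K)$ be the ratio of the largest to the smallest eigenvalue of $K$. We call $\cK$ \emph{well conditioned} if $\sup_{K\in\cK}\kappa(K)<\infty$. The kernel of \citet{li2026} has this property, with unrestricted variance, when its other hyperparameters lie in a compact set on which the kernel matrix is nonsingular. Adding a fixed positive multiple of the identity to the correlation matrix also suffices.

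\subsection{The selected factorizations}\label{sec:selection}
The next result describes the possible limits at each logarithmic level of optimization accuracy.

\begin{theorem}[Sparsity selection]\label{thm:sparse}
Fix $\gamma\ge0$ and let $\cM_\gamma=\{(W,U)\in\cM:\|U\|_0\le s+2\gamma\}$.
\begin{enumerate}
\item For any $\cK$, suppose a sequence of fits has $\limsup\Delta_G/\log G\le\gamma$ and $\log\kappa(K_G)=o(\log G)$. Then $(W_G,U_G)$ is bounded and all its limit points lie in $\cM_\gamma$.
\item If $\cK$ is well conditioned, every point of $\cM_\gamma$ is the limit of $(W_G,U_G)$ for some such sequence.
\end{enumerate}
\end{theorem}

For well-conditioned families, any $\gamma<1/2$ forces a sparsest solution, however much the GP may prefer the amplitudes of a denser one. Part (b) shows that a gap of $o(G)$ is too coarse to distinguish among global solutions. Optimizing the covariance afterwards does not change this, because that step leaves $(W_G,U_G)$ unchanged.

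\subsection{The selected latent completion}\label{sec:completion}
Let $\overline\cK$ be the closure of $\cK$ among positive definite matrices. Given weights $\Lambda$, put $I=\{i:\lambda_i>0\}$. A \emph{completion} is a tuple $\omega=(W,\Lambda,\bm f,K)$ in which $K\in\overline\cK$, the vector $\bm f\in\R^I$ has no zero entry, and $(W,U)\in\cM$ for the right factor given by $u_i=\lambda_i(f_i)_+$ on $I$ and $u_i=0$ elsewhere. Write
\[
S=\{i\in I:f_i>0\},\qquad Z=\{i\in I:f_i<0\},\qquad \rho_{pn}=\sum_{t:\,y_{tn}>0}\frac{w_{tp}y_{tn}}{(WU)_{tn}}.
\]
The derivative of $L_Y$ in $u_i$ is $\rho_i-1$, so $\rho_i=1$ on $S$. We call the completion \emph{minimal} if $|S|=s$ and $|Z|=z$. Every global solution has a completion, obtained by weighting its nonzero rows equally and setting $f_i=-1$ at their zeros. Minimal completions therefore exist by Proposition~\ref{prop:rows}.

Let $K_I$ be the principal submatrix on $I$ and $\phi_{K_I}$ the density of $N(0,K_I)$. The order-one criterion is
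\begin{equation}\label{eq:psi}
\Psi(\omega)=\log\phi_{K_I}(\bm f)+\frac12\sum_{i\in S}\log\frac{f_i}{\lambda_i}+\sum_{i\in Z}\log(-f_i)-\delta\sum_{i\in Z}\lambda_i\Big(\frac12-\frac{\rho_i}e\Big).
\end{equation}

\begin{theorem}[ELBO expansion and limiting fits]\label{thm:main}
Consider a sequence of fits with $\Delta_G\to0$ and $\sup_G\kappa(K_G)<\infty$. Such sequences exist whenever $\cK$ is well conditioned. Then $\Psi$ attains a finite maximum $\Psi^*$ over minimal completions, expansion \eqref{eq:main} holds, and $L_Y^*-L_Y(W_G,U_G)=O(1/G)$.

Every subsequence has a further subsequence along which $(W_G,\Lambda_G,\bm\mu_{G,I},K_G)$ converges to a minimal completion $(W,\Lambda,\bm f,K)$ with index set $I$ and value $\Psi^*$. Along it, the following hold.
\begin{enumerate}
\item $U_G\to U$, $G\sigma_{v,G}^2\to0$, and every weight with limit zero is $O(1/G)$.
\item The correlation matrix of $\Sigma_{G,I}$ tends to the identity, and
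\[
\Sigma_{G,ii}\sim\frac{f_i}{G\lambda_i}\quad(i\in S),\qquad \Sigma_{G,ii}\sim\frac{f_i^2}{2\log G}\quad(i\in Z).
\]
\item $K$ maximizes $K'\mapsto\phi_{K'_I}(\bm f)$ over $\overline\cK$. Given $K$ and $\bm f_S$, the vector $\bm f_Z$ is the unique solution with negative entries of
\begin{equation}\label{eq:barrier}
f_i\,(K_I^{-1}\bm f)_i=1,\qquad i\in Z.
\end{equation}
\end{enumerate}
\end{theorem}

Compared with \citet[Theorem~2]{li2026}, this result asks for a smaller optimization gap. In return, subsequential convergence to a nonsingular covariance follows from bounded conditioning alone, and all limiting weights are positive whenever $P\le N_0$. The family $\cK$ need not be closed under rescaling. By Proposition~\ref{prop:rows}, the special case of a limit with all amplitudes positive cannot occur here when $k\ge2$.

Equation~\eqref{eq:barrier} is the completion rule. Let $c_i$ and $v_i$ be the conditional mean and variance of coordinate $i$ under $N(0,K_I)$, given the other entries of $\bm f$. Since $(K_I^{-1}\bm f)_i=(f_i-c_i)/v_i$, the rule reads
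\[
f_i=\tfrac12\Big(c_i-\sqrt{c_i^2+4v_i}\Big),\qquad i\in Z.
\]
This value is strictly below $\min(c_i,0)$, which would maximize the Gaussian density under the sign constraint. Unlike censored GP regression, the criterion maximizes over the hidden values with a logarithmic barrier and does not integrate over them. The last term of \eqref{eq:psi} shows that smoothing still affects the constant even though $\delta_G\to0$. Proofs of Theorems~\ref{thm:rate}--\ref{thm:main} are in Supplements~\ref{sup:scalar} and~\ref{sup:elbo}.

\section{Consequences for joint fitting}\label{sec:consequences}
\subsection{Exact evidence and the variational gap}\label{sec:evidence}
We next separate the effects of the model from those of the approximation. With the same data-only constants removed, the log evidence is
\[
\cE_G(W,\Lambda,K,\sigma_v^2)=\log\E\exp\{GL_Y(W,\Lambda V)\},
\]
where $V$ follows \eqref{eq:smooth} under the prior $\bm\zeta\sim N(0,K+\sigma_v^2\Id)$. Let $\cE_G^*$ be its supremum. When $GY$ is integer, $\cE_G-\cL_G$ is the KL divergence from the variational law of all latent variables to their exact posterior.

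\begin{theorem}[Exact evidence]\label{thm:evidence}
Let $\cK$ be well conditioned. Then
\[
\cE_G^*=GL_Y^*-\frac s2\log G+O(1).
\]
If a parameter sequence has $\cE_G^*-\cE_G=o(\log G)$, every limit point of $W_G$ is the left factor of a sparsest solution. Every sequence of fits with $\Delta_G=O(1)$ satisfies, at its own parameters,
\begin{equation}\label{eq:gap}
\cE_G^*-\cE_G=O(1),\qquad \cE_G-\cL_G=\frac z2\log\log G+O(1).
\end{equation}
\end{theorem}

Thus these fits lose only a bounded amount of log evidence, although their variational gap diverges whenever $P\ge2$ and $Y$ has rank at least two. The proof is in Supplement~\ref{sup:evidence}.

\subsection{A rank-two demonstration}
Let $P=2$, and let $Y$ have rank two, positive entries, and pairwise nonproportional columns. Its normalized columns span a segment in the interior of the probability simplex. The global solutions are the exact factorizations. Their left factors are the endpoint pairs of all segments in the simplex that contain this one, so they form a two-parameter family.

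A column of $U$ contains a zero exactly when the corresponding normalized observation is an endpoint. Up to relabeling, the sparsest solution is therefore unique, and its patterns are the two extreme observations. Here $s=2N-2$ and $z=2$. For every well-conditioned $\cK$,
\[
\cL_G^*=GL_Y^*-(N-1)\log G-\log\log G+O(1),
\]
and fits with $\Delta_G=o(\log G)$ converge to this factorization up to relabeling. The covariates have no influence on the limiting patterns.

\subsection{Discussion}
With well-conditioned priors and accurate optimization, joint fitting at high resolution reduces to sparsest KL-NMF followed by the criterion \eqref{eq:psi}. All four theorems also hold if $\sigma_v^2$ is prescribed as a sequence of order $o(1/G)$, such as $\delta_G^2/4$, because Lemma~\ref{lem:recovery} allows any such sequence. They do not cover a fixed positive $\sigma_v^2$, and they do not assert that an alternating algorithm reaches the required gap. For families that are not well conditioned, Theorem~\ref{thm:rate} gives the order of the shortfall, but its coefficient remains open in general.

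\clearpage
\begin{center}{\large\bfseries Supplement}\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHsection}{S\arabic{section}}
\renewcommand{\theHequation}{S\arabic{equation}}

Write $\phi$ and $\Phi$ for the standard Gaussian density and distribution function, and $a_\pm=\max(\pm a,0)$. The function $\psi(x)=x-1-\log x$ is nonnegative, vanishes only at $x=1$, and satisfies $\psi(x)\ge|\log x|-1$. The relation $x\asymp y$ means that $x/y$ stays bounded away from zero and infinity. To prove a limit or an $O(\cdot)$ bound, it suffices to show that every subsequence has a further subsequence satisfying it. We use this principle without further comment.

\section{Proof of Proposition~\ref{prop:rows}}\label{sup:rows}
Let $(W,U)$ be sparsest, put $\nu=WU$, and suppose row $p$ of $U$ is zero. Replacing column $p$ of $W$ by the $t$th unit vector preserves optimality. The derivative in $u_{pn}$ then gives $y_{tn}/\nu_{tn}\le1$ whenever $y_{tn}>0$, so $\nu\ge Y$ entrywise. Optimality under rescaling of $U$ gives $\sum\nu_{tn}=\sum y_{tn}$. Hence $\nu=Y$.

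If some column of $U$ had two positive entries, we could place the corresponding normalized column of $Y$ in column $p$ of $W$ and represent that observation with one positive entry. This would give a sparser exact factorization. Each nonzero column of $Y$ therefore uses a single pattern, and $U$ has at least $N_0$ nonzero rows. So every sparsest solution has either $P$ or at least $N_0$ nonzero rows.

If $P\le N_0$, the number is exactly $k=P$. If $P>N_0$, use the $N_0$ distinct normalized columns as patterns. The resulting exact factorization has $k$ nonzero rows and one positive entry per nonzero column of $Y$. It is sparsest because a finite value of $L_Y$ requires that many entries.

For the last claim we use the nested-support exchange from the theory of NMF uniqueness \citep[see][]{huang2014}. Suppose $\bm u_p$ and $\bm u_j$, $p\ne j$, are nonzero rows of a sparsest solution and the support of $\bm u_j$ lies in that of $\bm u_p$. Let $c=\min\{u_{pn}/u_{jn}:u_{jn}>0\}>0$. With $\bm w_p$ denoting column $p$ of $W$, the replacement
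\[
(\bm u_p,\ \bm u_j,\ \bm w_j)\ \longmapsto\ \Big(\bm u_p-c\bm u_j,\ (1+c)\bm u_j,\ \frac{\bm w_j+c\bm w_p}{1+c}\Big)
\]
preserves feasibility and $WU$ and reduces $\|U\|_0$, a contradiction. When $k\ge2$, no nonzero row can therefore have full support. Applying this to a sparsest solution with $k$ nonzero rows gives $z\ge k$.\qed

\section{A single smoothed amplitude}\label{sup:scalar}
\begin{lemma}[Arithmetic and geometric means]\label{lem:scalar}
Let $\zeta\sim N(\mu,\sigma^2)$, where $\mu$ and $\sigma>0$ may depend on $G$. Define $V$ by \eqref{eq:smooth}, and put $a=\mu/\sigma$, $m=\E V$, and $g=\exp(\E\log V)$.
\begin{enumerate}
\item If $\liminf m>0$ and $g/m\to1$, then $\mu/m\to1$, $a\to\infty$, and $1-g/m\ge\{1-o(1)\}/(2a^2)$.
\item If $\sigma\ge\delta_G$, then $m-g\ge\sigma\,\Phi(-a_--4)/\{2(1+a_+)\}$.
\item If $\mu>0$ is fixed and $\sigma^2=O(1/G)$, then $m=\mu+o(1/G)$ and $g=\mu-\sigma^2/(2\mu)+o(1/G)$.
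\item Always $m\ge\delta_G/2$. If $a=-\sqrt{2\log G}$ and $\sigma\to0$, then $Gm\to\delta/2$. If $a\le-\sqrt{\log G}$ and $m=O(1)$, then $Gg\to\delta/e$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\E\psi(V/m)=\log(m/g)\to0$, so $V/m\to1$ in probability. Since $\delta_G/m\to0$ and $V=\zeta$ on $\{V>\delta_G\}$, also $\zeta/m\to1$ in probability. For Gaussian variables this implies $\mu/m\to1$ and $\sigma/m\to0$, and hence $a\to\infty$.

Write $\zeta/m=1+(\sigma/m)(X+h)$, with $X$ standard Gaussian and $h=(\mu-m)/\sigma$. For fixed $M$, the convergence $\zeta/m\to1$ is uniform on $\{|X|\le M\}$, and $V=\zeta$ there for large $G$. Because $\psi(x)\sim(x-1)^2/2$ at $x=1$,
\[
\log\frac mg\ge\frac{1-o(1)}2\,\frac{\sigma^2}{m^2}\,\E\{(X+h)^2;|X|\le M\}\ge\frac{1-o(1)}{2a^2}\,\E\{X^2;|X|\le M\}.
\]
The second step uses symmetry of $X$. Let $M\to\infty$ and use $\log(m/g)\sim1-g/m$.

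(b) Jensen's inequality gives $g\le(\E\sqrt V)^2$, so $m-g\ge\Var\sqrt V$. Put $x=\sigma(a_++1)$ and $x'=\sigma(a_++4)$. Expressing the variance through two independent copies gives
\[
\Var\sqrt V\ge\Pr(V\le x)\Pr(V\ge x')\big(\sqrt{x'}-\sqrt x\big)^2.
\]
Since $x\ge\max(\delta_G,\mu)$, the first factor is at least $1/2$ and the second equals $\Phi(-a_--4)$. The third equals $9\sigma/(\sqrt{a_++4}+\sqrt{a_++1})^2\ge\sigma/(1+a_+)$.

(c) The event $\{|\zeta-\mu|>\mu/2\}$ has probability exponentially small in $G$. Also $\E V^2+\E\zeta^4=O(1)$ and $\E\log^2V=O(\log^2G)$. By Cauchy--Schwarz, the event contributes $o(1/G)$ to the expectations of $V$, $\log V$, $\zeta$, and $(\zeta-\mu)^2$. On its complement, for large $G$, we have $V=\zeta$ and
\[
\log\zeta=\log\mu+\frac{\zeta-\mu}\mu-\frac{(\zeta-\mu)^2}{2\mu^2}+O(|\zeta-\mu|^3).
\]
Taking expectations and exponentiating proves the claim, because $\E|\zeta-\mu|^3=O(G^{-3/2})$.

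(d) Definition \eqref{eq:smooth} gives $\delta_G/2\le m\le\delta_G/2+\E\zeta_+$. For $\mu<0$ we have $\E\zeta_+=\mu\Phi(a)+\sigma\phi(a)\le\sigma\phi(a)$. This is $o(1/G)$ when $a=-\sqrt{2\log G}$ and $\sigma\to0$.

For the last claim, let $\alpha=\Pr(\zeta>\delta_G)\le\Phi(a)\le G^{-1/2}$. The uniform part of $V$ has expected logarithm $\log(\delta_G/e)$. Conditional Jensen's inequality and $\E(\zeta;\zeta>\delta_G)\le m$ therefore give
\[
0\le\log\frac{eg}{\delta_G}=\E\Big\{1+\log\frac\zeta{\delta_G};\ \zeta>\delta_G\Big\}\le\alpha\Big(1+\log\frac m{\alpha\delta_G}\Big)\longrightarrow0.\qedhere
\]
\end{proof}

\section{Expansion of the ELBO}\label{sup:elbo}
For any index set $I$, marginalization cannot increase KL divergence. If $\Gamma$ is the correlation matrix of $\Sigma_I$, the Gaussian entropy formula gives
\begin{equation}\label{eq:klI}
\KL\{q\Vert N(0,K)\}\ge-\log\phi_{K_I}(\bm\mu_I)+\frac12\tr(K_I^{-1}\Sigma_I)-\frac12\sum_{i\in I}\log(2\pi e\Sigma_{ii})-\frac12\log|\Gamma|.
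\end{equation}
Equality holds if $q$ and the prior have the same conditional law given the coordinates in $I$.

\subsection{Fits that attain a given completion}
\begin{lemma}[Matching construction]\label{lem:recovery}
Let $\omega=(W,\Lambda,\bm f,K)$ be any completion with $K\in\cK$, and let $\sigma_{v,G}^2=o(1/G)$. For large $G$ there are fits with these parameters such that $U_G\to U$ and
\[
D_G=\frac{|S|}2\log\frac G{2\pi}+\frac{|Z|}2\log\frac{\log G}{\pi e}-\Psi(\omega)+o(1).
\]
\end{lemma}

\begin{proof}
Take $\bm\mu_I=\bm f$. Choose $\Sigma_I$ diagonal so that $\sigma_i^2=f_i/(G\lambda_i)$ on $S$ and $\sigma_i^2=f_i^2/(2\log G)$ on $Z$. This is possible for large $G$, and $\Sigma_{ii}\sim\sigma_i^2$. Give the remaining coordinates their prior conditional law, which makes $q$ a nonsingular Gaussian. With optimal allocations, \eqref{eq:split} and \eqref{eq:klI} are equalities.

On $S$, Lemma~\ref{lem:scalar}(c) gives $J_i\to1/2$ and $\lambda_ig_i=u_i+O(1/G)$. On $Z$, Lemma~\ref{lem:scalar}(d) gives $J_i\to\delta\lambda_i(1/2-1/e)$ and $G\lambda_ig_i\to\delta\lambda_i/e$. Outside $I$, both $J_i$ and $\lambda_ig_i$ vanish. In particular $U_G\to U$. The function $L_Y$ is smooth near $(W,U)$ and $\rho_i=1$ on $S$, so Taylor expansion gives $R_G\to(\delta/e)\sum_{i\in Z}\lambda_i(1-\rho_i)$. Since $\Sigma_I\to0$,
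\begin{align*}
D_G={}&\frac{|S|}2+\delta\sum_{i\in Z}\lambda_i\Big(\frac12-\frac{\rho_i}e\Big)-\log\phi_{K_I}(\bm f)\\
&-\frac12\sum_{i\in S}\log\frac{2\pi ef_i}{G\lambda_i}-\frac12\sum_{i\in Z}\log\frac{\pi ef_i^2}{\log G}+o(1).
\end{align*}
Rearranging proves the lemma.
\end{proof}

Applying the lemma to one minimal completion proves the upper bound in \eqref{eq:rate}. Consequently every sequence of fits satisfies
\begin{equation}\label{eq:budget}
2D_G\le s\log G+z\log\log G+2\Delta_G+O(1).
\end{equation}

\subsection{The cost of positive amplitudes}
From now on we omit the subscript $G$ from fitted parameters and mark their limits with bars. Since $m\ge g$ entrywise, $L_Y(W,\Lambda m)\ge L_Y(W,\Lambda g)-\sum_iJ_i/G$. Thus
\begin{equation}\label{eq:factor}
0\le G\{L_Y^*-L_Y(W,U_G)\}\le R_G+\sum_iJ_i\le D_G.
\end{equation}
If $D_G=o(G)$, compactness of superlevel sets shows that $U_G$ is bounded. Every subsequence then has a further subsequence with
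\begin{equation}\label{eq:subseq}
(W,\Lambda,U_G)\to(\bar W,\bar\Lambda,\bar U),\qquad \Lambda g\to\bar U,\qquad(\bar W,\bar U)\in\cM.
\end{equation}
Let $S$ be the support of $\bar U$, so that $|S|\ge s$. Let $\tau^2$ be the largest eigenvalue of $K$, and define
\[
a_i=\frac{\mu_i}{\sigma_i},\qquad b_i=\log\Big(1+\frac{\mu_i^2}{\Sigma_{ii}}\Big),\qquad x_i=\frac{\mu_i^2+\Sigma_{ii}}{\tau^2}.
\]
These definitions imply
\begin{equation}\label{eq:abx}
1+a_i^2\le e^{b_i},\qquad \Sigma_{ii}=\tau^2x_ie^{-b_i},\qquad \mu_i^2=\tau^2x_i(1-e^{-b_i}).
\end{equation}

\begin{lemma}[Scale-free lower bound]\label{lem:master}
Along a subsequence satisfying \eqref{eq:subseq}, every $j\in S$ has $\lambda_j\mu_j\to\bar u_j$, $a_j\to\infty$, and
\begin{equation}\label{eq:positive}
J_j\ge\{1-o(1)\}\frac{G\bar u_j}{2a_j^2},\qquad J_j+b_j\ge\log G-O(1).
\end{equation}
Moreover,
\begin{equation}\label{eq:master}
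2D_G\ge|S|\log G+R_G+\sum_i\{J_i+\psi(x_i)\}+\sum_{i\notin S}b_i-PN\log\kappa(K)-O(1).
\end{equation}
\end{lemma}

\begin{proof}
For $j\in S$ we have $m_j\ge\lambda_jm_j\to\bar u_j>0$ and $g_j/m_j\to1$. Lemma~\ref{lem:scalar}(a) gives the two limits and the first inequality in \eqref{eq:positive}. For large $G$, it follows from \eqref{eq:abx} and $x\ge\log x$ that
\[
J_j\ge(\bar u_j/4)Ge^{-b_j}\ge\log(\bar u_j/4)+\log G-b_j.
\]
This is the second inequality.

Next, $K^{-1}\succeq\tau^{-2}\Id$ and $|K|\ge\{\tau^2/\kappa(K)\}^{PN}$, while Hadamard's inequality gives $|\Sigma|\le\prod_i\Sigma_{ii}$. Hence
\begin{align*}
2\KL\{q\Vert N(0,K)\}&=\tr\{K^{-1}(\Sigma+\bm\mu\bm\mu^\top)\}-PN+\log|K|-\log|\Sigma|\\
&\ge\sum_i\{\psi(x_i)+b_i\}-PN\log\kappa(K).
\end{align*}
Insert this in twice \eqref{eq:split}. For each $j\in S$, combine one of the two copies of $J_j$ with $b_j$ using \eqref{eq:positive}. Dropping surplus nonnegative terms gives \eqref{eq:master}.
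\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The upper bound was proved above, and the last claim follows from \eqref{eq:budget} and \eqref{eq:factor}. For the lower bound, take fits with $\Delta_G\le1$, pass to a subsequence satisfying \eqref{eq:subseq}, and choose $j\in S$. The divergence is at least that of the $j$th marginals, which equals
\[
\tfrac12\psi\{(\mu_j^2+\Sigma_{jj})/K_{jj}\}+\tfrac12b_j\ge\tfrac12b_j.
\]
Thus $D_G\ge(J_j+b_j)/2\ge\frac12\log G-O(1)$, and $GL_Y^*-\cL_G^*\ge D_G-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
In (a), \eqref{eq:budget} gives $2D_G\le\{s+2\gamma+o(1)\}\log G$. The factors are therefore bounded, and each limit point arises along a subsequence satisfying \eqref{eq:subseq}. There \eqref{eq:master} gives $2D_G\ge\{|S|-o(1)\}\log G$, so $|S|\le s+2\gamma$.

In (b), applying \eqref{eq:master} to fits with $\Delta_G\le1$ gives $GL_Y^*-\cL_G^*\ge\frac s2\log G-O(1)$. Take any completion of $(W,U)\in\cM_\gamma$ with covariance in $\cK$. The fits in Lemma~\ref{lem:recovery} converge to $(W,U)$ and have $\Delta_G\le\frac12(\|U\|_0-s)\log G+O(\log\log G)$.
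\end{proof}

\subsection{The cost of zeros and compactness}
The weights, latent means, and prior scale have not yet been controlled. We first bound them up to factors $G^{o(1)}$ relative to one another. This is enough to identify the cost of each zero, and that cost exhausts the remaining allowance in \eqref{eq:budget}.

\begin{lemma}[Compactness]\label{lem:compact}
Suppose $\Delta_G=O(1)$ and $\kappa(K)=O(1)$. Every subsequence has a further subsequence along which \eqref{eq:subseq} holds and $(W,\Lambda,\bm\mu_I,K)$ converges to a minimal completion $(\bar W,\bar\Lambda,\bm f,\bar K)$ with right factor $\bar U$. Along it:
\begin{enumerate}
\item $R_G+\sum_iJ_i=O(1)$ and $\sigma_v^2\to0$;
\item for $i\in Z$, $a_i\le-\{1-o(1)\}\sqrt{2\log G}$ and $Gg_i\to\delta/e$;
\item for $i\notin I$, $\lambda_i=O(1/G)$ and $g_i=O(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Pass to a subsequence satisfying \eqref{eq:subseq}. Comparing \eqref{eq:budget} with \eqref{eq:master} gives $|S|=s$ and
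\begin{equation}\label{eq:left}
R_G+\sum_i\{J_i+\psi(x_i)\}+\sum_{i\notin S}b_i\le z\log\log G+O(1).
\end{equation}
All terms on the left are nonnegative. Hence $J_i$ and $|\log x_i|$ are $O(\log\log G)$ for every $i$, and so is $b_i$ for $i\notin S$.

Let $A$ contain each component $p$ for which row $p$ of $\bar U$ is nonzero or $\bar\lambda_p>0$. Put $I=A\times\{1,\ldots,N\}$ and $Z=I\setminus S$. Proposition~\ref{prop:rows} gives $|A|\ge k$ and $|Z|\ge z$.

For $j\in S$, we have $\lambda_j^2\tau^2x_j\ge\lambda_j^2\mu_j^2\to\bar u_j^2>0$. Thus $\lambda_p\tau\ge G^{-o(1)}$ for every nonzero row $p$ of $\bar U$. As weights are at most one, also $\tau\ge G^{-o(1)}$. The bound $\lambda_p\tau\ge G^{-o(1)}$ therefore holds for all $p\in A$.

Fix $i\in Z$. By \eqref{eq:abx},
\[
\sigma_i^2\ge\lambda_i^2\sigma_i^2\ge\lambda_i^2\tau^2x_ie^{-b_i}\ge G^{-o(1)},\qquad |a_i|\le e^{b_i/2}\le G^{o(1)}.
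\]
In particular $\sigma_i\ge\delta_G$ for large $G$, and Lemma~\ref{lem:scalar}(b) gives
\[
G^{1-o(1)}\,\Phi\{-(a_i)_--4\}\le J_i=O(\log\log G).
\]
Since $\log\Phi(-x)\sim-x^2/2$ as $x\to\infty$, we conclude that $a_i\le-\{1-o(1)\}\sqrt{2\log G}$. So $\mu_i<0$ and $b_i\ge\log\log G$ for large $G$.

Substituting into \eqref{eq:left} forces $|Z|=z$, hence $|A|=k$, and
\begin{equation}\label{eq:bounded}
R_G+\sum_i\{J_i+\psi(x_i)\}+\sum_{i\notin I}b_i=O(1).
\end{equation}
Because $\bar U$ has at least $k$ nonzero rows, $A$ is exactly the set of these rows.

By \eqref{eq:bounded}, $x_i\asymp1$ for every $i$. On $I$ we have $b_i\to\infty$, so \eqref{eq:abx} gives $|\mu_i|\asymp\tau$. Each row $p\in A$ contains an index $j\in S$, and $\lambda_p\mu_j\to\bar u_j>0$ then implies $\lambda_p\asymp1/\tau$. Since $\sum_{p\in A}\lambda_p\to1$, it follows that $\tau\asymp1$ and that $\bar\lambda_p>0$ for all $p\in A$. The eigenvalues of $K$ and the values $|\mu_i|$, $i\in I$, thus remain in a compact subset of $(0,\infty)$. Along a further subsequence, $K\to\bar K\in\overline\cK$ and $\bm\mu_I\to\bm f$, with $\bar\lambda_if_i=\bar u_i$ on $S$ and $f_i<0$ on $Z$. The limit is a minimal completion.

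For $j\in S$, $\sigma_v\le\sigma_j=\mu_j/a_j\to0$. Together with \eqref{eq:bounded}, this proves (a). For $i\in Z$, we have $m_i\to0$ because $\lambda_im_i\to0$ and $\bar\lambda_i>0$. Lemma~\ref{lem:scalar}(d) completes (b). For $i\notin I$, \eqref{eq:abx} and \eqref{eq:bounded} give $\sigma_i\asymp1$ and $\mu_i=O(1)$. Hence $g_i\le m_i=O(1)$, and Lemma~\ref{lem:scalar}(b) bounds $m_i-g_i$ away from zero. Now $J_i=O(1)$ proves (c).
\end{proof}

\subsection{The constant term}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\beta_G=\frac s2\log\{G/(2\pi)\}+\frac z2\log\{(\log G)/(\pi e)\}$. Since $\Delta_G\to0$, Lemma~\ref{lem:recovery} gives
\begin{equation}\label{eq:limsup}
\limsup(D_G-\beta_G)\le-\Psi(\omega')
\end{equation}
for every minimal completion $\omega'$ with covariance in $\cK$. Continuity of $\Psi$ in the covariance extends this to all minimal completions.

Work along a subsequence from Lemma~\ref{lem:compact}, with limit $\omega=(\bar W,\bar\Lambda,\bm f,\bar K)$. Define
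\[
\xi_i=\frac{G\bar\lambda_i\Sigma_{ii}}{f_i}\quad(i\in S),\qquad \xi_i=\frac{2\Sigma_{ii}\log G}{f_i^2}\quad(i\in Z).
\]
Because $\Sigma_{ii}\le\mu_i^2/a_i^2$, Lemma~\ref{lem:compact}(b) gives $\limsup\xi_i\le1$ on $Z$. On $S$, use \eqref{eq:positive} with $\bar u_i=\bar\lambda_if_i$ and $\mu_i\to f_i$. There are a sequence $\theta_G\to1$ and a constant $c>0$ such that, for large $G$,
\begin{equation}\label{eq:costS}
\sum_{i\in S}J_i\ge\frac{\theta_G}2\sum_{i\in S}\xi_i+cG\sigma_v^2.
\end{equation}

Let $U^\circ$ be $\Lambda g$ with its entries in $Z$ set to zero. Then $(W,U^\circ)\to(\bar W,\bar U)$, and concavity gives
\[
L_Y(W,\Lambda g)\le L_Y(W,U^\circ)+\sum_{i\in Z}\{\rho_i-1+o(1)\}\lambda_ig_i.
\]
Here $L_Y(W,U^\circ)\le L_Y^*$. On $Z$ we also have $Gg_i\to\delta/e$ and $Gm_i\ge\delta/2$. Therefore
\begin{equation}\label{eq:costZ}
R_G+\sum_{i\in Z}J_i\ge\delta\sum_{i\in Z}\bar\lambda_i\Big(\frac12-\frac{\rho_i}e\Big)+o(1).
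\end{equation}

Insert \eqref{eq:klI}, \eqref{eq:costS}, and \eqref{eq:costZ} into \eqref{eq:split}. Drop the trace and the terms $J_i$ with $i\notin I$, which are nonnegative. Using $\theta\xi-1-\log\xi=\psi(\theta\xi)+\log\theta$, we obtain
\begin{equation}\label{eq:liminf}
D_G-\beta_G\ge-\Psi(\omega)+\frac12\sum_{i\in S}\psi(\theta_G\xi_i)+\frac12\sum_{i\in Z}\log\frac1{\xi_i}+\frac12\log\frac1{|\Gamma|}+cG\sigma_v^2+o(1).
\end{equation}
Each term after $-\Psi(\omega)$ has nonnegative lower limit. Comparing with \eqref{eq:limsup} shows that $\Psi(\omega)\ge\Psi(\omega')$ for every minimal $\omega'$, so the maximum $\Psi^*$ is finite and attained at $\omega$. Taking $\omega'=\omega$ shows that $D_G-\beta_G\to-\Psi^*$ and that each of those terms tends to zero. This proves \eqref{eq:main}.

It also gives $G\sigma_v^2\to0$, $\xi_i\to1$ on $I$, and $|\Gamma|\to1$. As $\tr\Gamma=|I|$, the sum of $\psi$ over the eigenvalues of $\Gamma$ equals $-\log|\Gamma|$, so $\Gamma\to\Id$. With Lemma~\ref{lem:compact}, this proves (a) and (b). The $O(1/G)$ bound on the factorization objective follows from \eqref{eq:factor} and Lemma~\ref{lem:compact}(a).

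Finally, changing the covariance within $\overline\cK$, or changing $\bm f_Z$ within the negative orthant, preserves minimality. The covariance enters $\Psi$ only through the Gaussian density, which proves the first claim in (c). As a function of $\bm f_Z$, the criterion equals $-\frac12\bm f^\top\bar K_I^{-1}\bm f+\sum_{i\in Z}\log(-f_i)$ up to a constant. This function is strictly concave on the open negative orthant. Its maximizer is therefore its only stationary point, and the stationarity equations are \eqref{eq:barrier}.
\end{proof}

\section{Proof of Theorem~\ref{thm:evidence}}\label{sup:evidence}
\noindent\textbf{Upper bound.} Consider any parameter sequence with $W\to\bar W$, and let $\mathcal F=\{U:(\bar W,U)\in\cM\}$. If $\mathcal F$ is empty, compactness of superlevel sets gives $\cE_G\le G(L_Y^*-\eta)$ for some $\eta>0$ and all large $G$. Otherwise, put $\bar s=\min_{U\in\mathcal F}\|U\|_0\ge s$. We show that
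\begin{equation}\label{eq:evupper}
\cE_G\le GL_Y^*-\frac{\bar s}2\log G+O(1).
\end{equation}

The matrix $C=K+\sigma_v^2\Id$ has $\kappa(C)\le\kappa(K)$. If $\tau_C^2$ is its largest eigenvalue, then $\phi_C\le\kappa(C)^{PN/2}\phi_{\tau_C^2\Id}$ pointwise. At the cost of a bounded factor, we may therefore take the $\zeta_i$ independent with variance $\tau_C^2$. For $c>\delta_G$, the variable $\lambda_iV_i$ has no mass on $[c,\infty)$ if $\lambda_i=0$. Otherwise it has there the density
\begin{equation}\label{eq:density}
\frac1{\lambda_i\tau_C}\phi\Big(\frac u{\lambda_i\tau_C}\Big)\le\frac1u\le\frac1c,
\end{equation}
since $x\phi(x)\le1$. This bound does not depend on the weights or the scale.

Fix $U^0\in\mathcal F$. Among points of $\mathcal F$ supported within the support of $U^0$, choose $U^1$ with smallest support $B$. Then $|B|\ge\bar s$. We claim that the Hessian of $L_Y(\bar W,\cdot)$ in the coordinates $B$ is negative definite at $U^0$. Its quadratic form in a direction $H$ is
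\[
-\sum_{(t,n):\,y_{tn}>0}y_{tn}\frac{(\bar WH)_{tn}^2}{(\bar WU^0)_{tn}^2}.
\]
Suppose it vanishes for some $H\ne0$ supported on $B$. Then $(\bar WH)_{tn}=0$ wherever $y_{tn}>0$, so $\epsilon\mapsto L_Y(\bar W,U^1+\epsilon H)$ is affine. It has an interior maximum at $\epsilon=0$ and is therefore constant. Moving $\epsilon$ in a suitable direction until an entry vanishes contradicts the choice of $B$. This proves the claim.

By continuity, there are $c>0$ and a closed box $\mathcal N$, which is a neighborhood of $U^0$ in $[0,\infty)^{P\times N}$, with two properties for large $G$. On $\mathcal N$, we have $u_i\ge c$ for $i\in B$, and the Hessian of $L_Y(W,\cdot)$ in $U_B$ is at most $-c\,\Id$. Fix the coordinates outside $B$, and let $\widehat U_B$ maximize $L_Y(W,\cdot)$ over the resulting section of $\mathcal N$. Strong concavity gives
\[
L_Y(W,U)\le L_Y^*-\frac c2\|U_B-\widehat U_B\|^2
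\]
on that section. Integrating first over $U_B$ with \eqref{eq:density}, and then over the other coordinates, yields
\[
\E\big[e^{G\{L_Y(W,\Lambda V)-L_Y^*\}};\ \Lambda V\in\mathcal N\big]\le c^{-|B|}\Big(\frac{2\pi}{cG}\Big)^{|B|/2}=O(G^{-\bar s/2}).
\]
The relative interiors of finitely many such boxes cover the compact set $\mathcal F$. Outside their union, $L_Y(W,\cdot)\le L_Y^*-\eta$ for some $\eta>0$ and all large $G$, since otherwise a sequence outside the union would accumulate in $\mathcal F$. This region contributes at most $e^{-G\eta}$, which proves \eqref{eq:evupper}. Applying it to parameters within one of the supremum gives $\cE_G^*\le GL_Y^*-\frac s2\log G+O(1)$.

\smallskip
\noindent\textbf{Lower bound.} Take fits with $\Delta_G=O(1)$ and a subsequence from Lemma~\ref{lem:compact}. Consider the box
\[
\mathcal B=\{\bm\zeta:\ |\zeta_i-g_i|\le G^{-1/2}\text{ for }i\in S,\ \ -1\le\zeta_i\le0\text{ for }i\notin S\},
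\]
whose volume is $2^sG^{-s/2}$. Since $g_i\to f_i>0$ on $S$ and $K+\sigma_v^2\Id\to\bar K\succ0$, the prior density is bounded away from zero on $\mathcal B$.

For large $G$ and $\bm\zeta\in\mathcal B$, we have $V_i=\zeta_i$ on $S$. Outside $S$, we have $V_i\le\delta_G$, and $\lambda_ig_i=O(1/G)$ by Lemma~\ref{lem:compact}(b,c). The first two derivatives of $L_Y$ are bounded near $(\bar W,\bar U)$. Taylor expansion at $\Lambda g$ thus gives, uniformly on $\mathcal B$,
\[
GL_Y(W,\Lambda V)\ge GL_Y^*-R_G+\ell_G(\bm\zeta_S-g_S)-O(1),
\]
where $\ell_G$ is linear and $R_G=O(1)$. The linear term averages to zero under the uniform law on $\mathcal B$, so its exponential averages to at least one. Hence $\cE_G\ge GL_Y^*-\frac s2\log G-O(1)$ at the fitted parameters.

\smallskip
\noindent\textbf{Conclusion.} The two bounds give the expansion of $\cE_G^*$ and the first claim in \eqref{eq:gap}. Subtracting \eqref{eq:main} and using $\Delta_G=O(1)$ gives the second. If $\cE_G^*-\cE_G=o(\log G)$ and $W\to\bar W$ along a subsequence, the upper bound forces $\mathcal F\ne\emptyset$ and $\bar s=s$. So $\bar W$ is the left factor of a sparsest solution.\qed

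\end{document}
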